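# Trap Invariants of Inductively Defined Parameterized Systems without Path Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga and Iosif reduced the safety of component-based systems described by inductive rules to the unsatisfiability of a WSκS formula built from trap invariants. We give a short, self-contained proof of their theorem under its original hypotheses: each port labels at most one transition, and each bound variable is instantiated exactly once. The original proof follows every variable through the rewriting tree with a path automaton. We instead let each variable carry one bit per local state, telling whether that state belongs to the trap. The trap condition can then be checked rule by rule. Our formula has the meaning that Bozga and Iosif specify for theirs, but a different syntax. Some change is necessary, because their formula can be unsound when a predicate atom repeats an argument.

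## 1 Introduction

A parameterized system is an infinite family of finite systems assembled from a few types of components. Safety of such a family is undecidable in general [1], so automatic methods usually look for an invariant that excludes the error configurations in every member. *Traps* are a convenient source of invariants. A trap is a set of local states that, once occupied by some component, stays occupied forever.

Trap invariants were lifted to parameterized systems in [4], and in [2] to architectures specified in a logic with successor functions. Bozga and Iosif [3] extended the method to architectures specified by inductive rules. Their main result [3, Theorem 1] states that all systems generated by the rules are safe, provided that a certain formula *Safe* of the decidable logic WSκS is unsatisfiable.

The difficulty is that an interaction names its participants by variables, which may be instantiated arbitrarily far away in the rewriting tree. The proof in [3] first normalizes the rules. It then builds path automata that connect each variable to its instantiation, translates them into WSκS as in [9], and assembles the translations into a *flow formula* that describes the interactions. Traps are defined from this formula. The later treatment by Bozga, Iosif and Sifakis [5] also goes through path automata and a flow formula.

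In this paper we avoid locating the participants. To check an interaction against a trap, it is enough to know *which states of each participant belong to the trap*. This is a bounded amount of information, and it can be passed from rule to rule in the same way as the variables.

As an illustration, consider a token ring made of a leader and at least one station. The leader has transitions $L_1\xrightarrow{send}L_0\xrightarrow{recv}L_1$ and starts in $L_1$. A station has transitions $K_0\xrightarrow{in}K_1\xrightarrow{out}K_0$ and starts in $K_0$. The rings are generated by three rules:

$$
\begin{aligned}
\mathsf r_1:&& Ring() &\leftarrow \nu y\,\nu y'.\ \langle send(y)\cdot in(y')\rangle\,(Leader(y),\ Chain(y',y))\\
\mathsf r_2:&& Chain(x_1,x_2) &\leftarrow \nu y.\ \langle out(x_1)\cdot in(y)\rangle\,(Station(x_1),\ Chain(y,x_2))\\
\mathsf r_3:&& Chain(x_1,x_2) &\leftarrow \langle out(x_1)\cdot recv(x_2)\rangle\,(Station(x_1))
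\end{aligned}
$$

The interaction of $\mathsf r_3$ involves the leader, which is created at the other end of the derivation. Given a candidate trap, we let $x_2$ carry two bits that tell whether the leader's states $L_0$ and $L_1$ belong to it. Rule $\mathsf r_1$ sets these bits, rule $\mathsf r_2$ copies them, and rule $\mathsf r_3$ tests them.

One lemma, proved by induction on the depth of a node, shows that such copying is always correct. It replaces the path automata, their translation into logic and the flow formula. We obtain the theorem for arbitrary WSκS error conditions, assuming that each port labels at most one transition. It applies to every rewriting tree in which each bound variable is instantiated exactly once, so the rules need not be normalized to enforce this. Our formula *Safe* is written differently from the one in [3]. Section 5 compares the two and gives a two-rule system on which the original is unsound.

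The underlying device is classical. Proofs of Courcelle's theorem represent a set of vertices by one set of tree nodes per position in a bag, subject to consistency between adjacent bags; see Flum, Frick and Grohe [8]. Annotating grammar rules with finite information is also standard [7], and has recently been used for verification in [6, 10]. Writing the trap condition as one implication per interaction pattern follows [2]. Our contribution is to apply this device directly to traps, which gives a proof that relies on no result about automata or graph grammars.

## 2 Components and Architectures

The definitions in this section and the next follow [3].

A *component type* $\mathcal B$ consists of a finite set of ports, a finite set $\mathcal S_{\mathcal B}$ of states, an initial state $I_{\mathcal B}$, and transitions $S\xrightarrow{P}S'$ labeled by ports. We fix finitely many types, with pairwise disjoint ports and states, and let $\mathcal S=\bigcup_{\mathcal B}\mathcal S_{\mathcal B}$. For an identifier $i$, the *instance* $\mathcal B(i)$ is a copy of $\mathcal B$ with ports $P(i)$ and states $S(i)$. The following is Assumption 2 of [3]. It is in force throughout.

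**Assumption 1.** Each port labels at most one transition.

An *interaction* is a finite set of ports $P(i)$, and an *architecture* is a finite set of interactions. The pre-set and post-set of an interaction $\pi$ are

$$
{}^\bullet\pi=\{S(i)\mid P(i)\in\pi,\ S\xrightarrow{P}S'\},\qquad
\pi^\bullet=\{S'(i)\mid P(i)\in\pi,\ S\xrightarrow{P}S'\}.
$$

An architecture $\gamma$ and finitely many instances with distinct identifiers determine a *behavior* $\mathsf B$. A *configuration* of $\mathsf B$ is a set consisting of one state of each instance, and the initial configuration $\iota$ consists of their initial states. A step $\sigma\xrightarrow{\pi}\sigma'$ requires that $\pi\in\gamma$ consist of ports of pairwise distinct instances. Each of these instances takes the transition labeled by its port, and the others do not move. Hence

$$
\sigma'=(\sigma\setminus{}^\bullet\pi)\cup\pi^\bullet. \tag{1}
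$$

The behavior is *safe* with respect to a set $\mathsf E$ if no configuration in $\mathsf E$ is reachable from $\iota$.

**Definition 1.** A finite set $\theta$ of states $S(i)$ is a *trap* if, for every $\pi\in\gamma$, ${}^\bullet\pi\cap\theta\neq\emptyset$ implies $\pi^\bullet\cap\theta\neq\emptyset$. It is *marked* if it meets $\iota$. The *trap invariant* $\Theta(\mathsf B)$ is the set of configurations that meet every marked trap.

This is the usual notion from Petri nets, and the one used by the formula *Trap* of [3].

**Lemma 1.** *Every reachable configuration of $\mathsf B$ belongs to $\Theta(\mathsf B)$.*

*Proof.* A marked trap $\theta$ meets $\iota$. Suppose that $s\in\sigma\cap\theta$ and $\sigma\xrightarrow{\pi}\sigma'$. If $s\notin{}^\bullet\pi$, then $s\in\sigma'$ by (1). Otherwise $\theta$ meets $\pi^\bullet$, which is contained in $\sigma'$. ∎

## 3 Behavioral Terms and Rewriting Trees

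*Behavioral terms* are generated by the following grammar, where $z,z_1,\dots,z_n$ are variables and $\mathsf A$ is a predicate symbol of arity $n$:

$$
\Gamma::=P(z)\mid\Gamma\cdot\Gamma\mid\Gamma+\Gamma,\qquad
\mathsf b::=\mathcal B(z)\mid\mathsf A(z_1,\dots,z_n)\mid\nu z.\,\mathsf b\mid\langle\Gamma\rangle(\mathsf b_1,\dots,\mathsf b_m).
$$

We call $\mathcal B(z)$ an *instance atom* and $\mathsf A(z_1,\dots,z_n)$ a *predicate atom*. A *rewriting system* $\mathcal R$ is a finite set of rules $\mathsf A(x_1,\dots,x_n)\leftarrow\mathsf b'$, in which the free variables of $\mathsf b'$ are among the *parameters* $x_1,\dots,x_n$.

Fix $\mathcal R$ and a closed term $\mathsf b$. Let $\mathsf r_1$ be the rule $\mathsf A_{\mathsf b}()\leftarrow\mathsf b$, where $\mathsf A_{\mathsf b}$ is fresh, and let $\mathsf r_2,\dots,\mathsf r_N$ be the rules of $\mathcal R$. After renaming, the $k$-th parameter of every rule is $x_k$, and the bound variables of a rule are distinct from each other and from the parameters.

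As in the encoding of [3], rules contain no constant identifiers and have at most one instance atom. The latter is arranged by replacing $\mathcal B(z)$ with $\mathsf A_{\mathcal B}(z)$ and adding the rule $\mathsf A_{\mathcal B}(x_1)\leftarrow\mathcal B(x_1)$, which changes no unfolding.

For a rule $\mathsf r$, we use the following notation:

- $\mathrm{var}(\mathsf r)$ is the set of its parameters and bound variables.
- $\mathsf{pred}_0(\mathsf r),\mathsf{pred}_1(\mathsf r),\dots$ are its predicate atoms.
- $\mathsf{Inter}(\mathsf r)$ is the set of products obtained by expanding each $\Gamma$ in $\mathsf r$ into a sum of products. Each product $\pi$ is read as a set of terms $P(z)$. Its sets ${}^\bullet\pi$ and $\pi^\bullet$ are defined as in Section 2, with variables in place of identifiers.

Let $\kappa\geq1$ bound the number of predicate atoms in a rule.

**Definition 2.** A *rewriting tree* $\mathcal T$ labels a finite, prefix-closed set of *nodes* $w\in[0,\kappa-1]^*$ with rules. The root $\epsilon$ is labeled $\mathsf r_1$. A node $w$ has a child $w\alpha$ exactly when $\mathsf{pred}_\alpha(\mathcal T(w))$ exists, and this child is labeled with a rule for the predicate symbol of that atom.

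Unfolding a tree substitutes arguments for parameters, so every variable ends up standing for some bound variable. The next definition records which one.

**Definition 3.** A *slot* of $\mathcal T$ is a pair $(w,z)$, where $w$ is a node and $z\in\mathrm{var}(\mathcal T(w))$. It is a *binder* if $z$ is bound in $\mathcal T(w)$. The *origin* of a slot is the binder given by

$$
\begin{aligned}
o(w,z)&=(w,z) &&\text{if $(w,z)$ is a binder,}\\
o(w\alpha,x_k)&=o(w,z_k) &&\text{if }\mathsf{pred}_\alpha(\mathcal T(w))=\mathsf A(z_1,\dots,z_n).
\end{aligned}
$$

A node $v$ whose rule has an instance atom is an *instance node*, and we write $z_v$ for the variable of that atom. The tree is *well-instantiated* if $v\mapsto o(v,z_v)$ is a bijection from the instance nodes to the binders.

Origins are well defined because the root has no parameters. A tree is well-instantiated exactly when each bound variable of its unfolding is instantiated once. Assumption 1 of [3] requires this of all rewriting trees.

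In a well-instantiated tree, each instance is identified with the node that creates it. Accordingly, let $\mathrm{id}(w,z)$ be the unique instance node $v$ with $o(v,z_v)=o(w,z)$. The behavior $\mathcal C(\mathcal T)$ has an instance $\mathcal B(v)$ for each node $v$ with instance atom $\mathcal B(z_v)$. Its architecture consists of the interactions

$$
\pi^w=\{P(\mathrm{id}(w,z))\mid P(z)\in\pi\},\qquad w\text{ a node},\ \ \pi\in\mathsf{Inter}(\mathcal T(w)).
$$

**Example 1.** The rewriting trees of the token ring are paths. Number their nodes $0,\dots,n$ by depth. Node $0$ creates the leader and the other nodes create stations. For $j\geq1$ we have $\mathrm{id}(j,x_1)=j$ and $\mathrm{id}(j,x_2)=0$, so the last node contributes the interaction $\{out(n),recv(0)\}$. ■

## 4 The Parametric Safety Theorem

### 4.1 Trees and Configurations in WSκS

The logic WSκS is interpreted over $[0,\kappa-1]^*$, with the constant $\epsilon$ and the functions $\mathrm{succ}_\alpha(w)=w\alpha$. Variables $u,u'$ range over words, and capital letters range over finite sets of words. Satisfiability is decidable [11].

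We use two encodings. A tree $\mathcal T$ is encoded by $\mathbf U=\langle U_1,\dots,U_N\rangle$, where $U_i$ is the set of nodes labeled $\mathsf r_i$. A finite set $\theta$ of states is encoded by $\mathbf X=\langle X_S\mid S\in\mathcal S\rangle$, or by a copy $\mathbf Y$ of this tuple, where $X_S=\{w\mid S(w)\in\theta\}$. We write $\varphi(\theta,\mathcal T)$ for the truth value of $\varphi(\mathbf X,\mathbf U)$ under these encodings.

Let $Call_{\alpha,\mathsf A}(u)$, $Head_{\mathsf A}(u)$ and $Z_{\mathcal B}(u)$ be the disjunctions of $U_i(u)$ over the rules $\mathsf r_i$ that, respectively, have $\mathsf A$ as the symbol of their $\alpha$-th predicate atom, define $\mathsf A$, and have an instance atom of type $\mathcal B$. Empty disjunctions are false. We set

$$
\begin{aligned}
RTree(\mathbf U)&\equiv U_1(\epsilon)\wedge\forall u.\bigwedge_{i<j}\neg\big(U_i(u)\wedge U_j(u)\big)\wedge\bigwedge_{\alpha,\mathsf A}\big(Call_{\alpha,\mathsf A}(u)\leftrightarrow Head_{\mathsf A}(\mathrm{succ}_\alpha(u))\big)\\
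Config(\mathbf X,\mathbf U)&\equiv\forall u.\bigwedge_{S\neq S'}\neg\big(X_S(u)\wedge X_{S'}(u)\big)\wedge\bigwedge_{\mathcal B}\Big(Z_{\mathcal B}(u)\leftrightarrow\bigvee_{S\in\mathcal S_{\mathcal B}}X_S(u)\Big)\\
Marked(\mathbf Y,\mathbf U)&\equiv\exists u.\bigvee_{\mathcal B}\big(Z_{\mathcal B}(u)\wedge Y_{I_{\mathcal B}}(u)\big)\\
Meet(\mathbf X,\mathbf Y)&\equiv\exists u.\bigvee_{S\in\mathcal S}\big(X_S(u)\wedge Y_S(u)\big)
\end{aligned}
$$

where $\mathsf A$ ranges over all predicate symbols in $\mathsf r_1,\dots,\mathsf r_N$. These formulae transcribe the definitions. The models of $RTree$ are the rewriting trees. The other three say that $\mathbf X$ is a configuration, that $\mathbf Y$ meets the initial configuration, and that $\mathbf X$ meets $\mathbf Y$.

### 4.2 Passing Sets as Parameters

Let $W$ be a set variable, and let $V=\langle V_z\rangle$ have one set variable for each variable $z$ of the rules. We want $V_z(w)$ to mean that the instance denoted by $z$ at $w$ belongs to $W$. The following formula fixes this bit at instance atoms and copies it across predicate atoms:

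$$
Copy(W,V,\mathbf U)\equiv\forall u.\bigwedge_{i=1}^N\Bigg(U_i(u)\to
\bigwedge_{\mathcal B(z)\text{ in }\mathsf r_i}\big(V_z(u)\leftrightarrow W(u)\big)\ \wedge
\bigwedge_{\substack{\mathsf{pred}_\alpha(\mathsf r_i)=\mathsf A(z_1,\dots,z_n)\\ 1\leq k\leq n}}\big(V_{z_k}(u)\leftrightarrow V_{x_k}(\mathrm{succ}_\alpha(u))\big)\Bigg)
$$

**Lemma 2.** *Let $\mathcal T$ be well-instantiated. Then $Copy(W,V,\mathcal T)$ holds if and only if*

$$
w\in V_z\iff\mathrm{id}(w,z)\in W,\qquad\text{for every slot }(w,z). \tag{2}
$$

*In particular, for every $W$ there is some $V$ such that $Copy(W,V,\mathcal T)$ holds.*

*Proof.* Call the truth value of $w\in V_z$ the *bit* of the slot $(w,z)$. We claim that $Copy$ is equivalent to the conjunction of:

- (a) slots with the same origin have the same bit;
- (b) for every instance node $v$, the bit of $(v,z_v)$ is true if and only if $v\in W$.

Indeed, the clauses for instance atoms state (b). The clauses for predicate atoms equate the bits of $(w\alpha,x_k)$ and $(w,z_k)$. These slots have the same origin, so (a) implies the clauses. Conversely, by induction on the length of $w$, the clauses give every slot $(w,z)$ the bit of its origin, which implies (a).

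Assume (a) and (b), and let $v=\mathrm{id}(w,z)$. The slots $(w,z)$ and $(v,z_v)$ have the same origin, so

$$w\in V_z\iff v\in V_{z_v}\iff v\in W.$$

This is (2). Conversely, (2) implies (a) because $\mathrm{id}$ depends only on the origin, and it implies (b) because $\mathrm{id}(v,z_v)=v$. Finally, (2) is satisfied by the finite sets $V_z=\{w\mid(w,z)\text{ is a slot and }\mathrm{id}(w,z)\in W\}$. ∎

### 4.3 Trap Invariants for Rewriting Trees

We apply $Copy$ once for each state. Let $\mathbf V=\langle V^S\mid S\in\mathcal S\rangle$, where each $V^S$ is a tuple as above, and define

$$
\begin{aligned}
Copies(\mathbf Y,\mathbf V,\mathbf U)&\equiv\bigwedge_{S\in\mathcal S}Copy(Y_S,V^S,\mathbf U)\\
Trap(\mathbf Y,\mathbf U)&\equiv\exists\mathbf V.\ Copies(\mathbf Y,\mathbf V,\mathbf U)\wedge
\forall u.\bigwedge_{\substack{1\leq i\leq N\\ \pi\in\mathsf{Inter}(\mathsf r_i)}}\Big(U_i(u)\wedge\bigvee_{S(z)\in{}^\bullet\pi}V^S_z(u)\ \to\bigvee_{S(z)\in\pi^\bullet}V^S_z(u)\Big)\\
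TrapInv(\mathbf X,\mathbf U)&\equiv Config(\mathbf X,\mathbf U)\wedge\forall\mathbf Y.\ \big(Trap(\mathbf Y,\mathbf U)\wedge Marked(\mathbf Y,\mathbf U)\to Meet(\mathbf X,\mathbf Y)\big)
\end{aligned}
$$

**Lemma 3.** *Let $\mathcal T$ be well-instantiated. Then $Trap(\theta,\mathcal T)$ holds if and only if $\theta$ is a trap of $\mathcal C(\mathcal T)$, and $TrapInv(\sigma,\mathcal T)$ holds if and only if $\sigma\in\Theta(\mathcal C(\mathcal T))$.*

*Proof.* By Lemma 2, some $\mathbf V$ satisfies $Copies(\theta,\mathbf V,\mathcal T)$, and every such $\mathbf V$ satisfies

$$
w\in V^S_z\iff S(\mathrm{id}(w,z))\in\theta,\qquad\text{for every slot $(w,z)$ and every $S\in\mathcal S$}. \tag{3}
$$

Let $w$ be a node and $\pi\in\mathsf{Inter}(\mathcal T(w))$. The pre-set and post-set of $\pi^w$ arise from ${}^\bullet\pi$ and $\pi^\bullet$ by replacing each $z$ with $\mathrm{id}(w,z)$. By (3), the implication for $\pi$ at $u=w$ therefore says that if $\theta$ meets the pre-set of $\pi^w$, then it meets the post-set. The $\pi^w$ are exactly the interactions of $\mathcal C(\mathcal T)$, which proves the first claim. The formula $TrapInv$ is now the definition of $\Theta(\mathcal C(\mathcal T))$. ∎

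Given a WSκS formula $Bad(\mathbf X,\mathbf U)$, let $\mathsf E_{\mathcal T}$ be the set of configurations $\sigma$ of $\mathcal C(\mathcal T)$ for which $Bad(\sigma,\mathcal T)$ holds. As in [3], the verification condition is

$$
Safe(\mathbf U)\equiv RTree(\mathbf U)\wedge\exists\mathbf X.\ TrapInv(\mathbf X,\mathbf U)\wedge Bad(\mathbf X,\mathbf U).
$$

**Theorem 1.** *Let $\mathsf b$ be a closed behavioral term and $\mathcal R$ a rewriting system as in Section 3, over component types satisfying Assumption 1. Let $Bad(\mathbf X,\mathbf U)$ be a WSκS formula and $\mathcal T$ a well-instantiated rewriting tree. Then $Safe(\mathcal T)$ holds if and only if $\Theta(\mathcal C(\mathcal T))\cap\mathsf E_{\mathcal T}\neq\emptyset$. In particular, if $Safe(\mathbf U)$ is unsatisfiable, then $\mathcal C(\mathcal T)$ is safe with respect to $\mathsf E_{\mathcal T}$.*

*Proof.* Since $RTree(\mathcal T)$ holds, the equivalence follows from Lemma 3. If $Safe$ is unsatisfiable, the intersection is empty, so by Lemma 1 no configuration of $\mathsf E_{\mathcal T}$ is reachable. ∎

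Under the assumptions of [3], every rewriting tree is well-instantiated, and the parameter-compatible tuples of [3] are the encodings of these trees. The last sentence of Theorem 1 is then [3, Theorem 1]. The equivalence shows that our formula loses no precision: it tests exactly the trap invariant.

**Example 2.** For the token ring, the implication contributed to $Trap$ by $\mathsf r_3$ is

$$
U_3(u)\wedge\big(V^{K_1}_{x_1}(u)\vee V^{L_0}_{x_2}(u)\big)\to V^{K_0}_{x_1}(u)\vee V^{L_1}_{x_2}(u).
$$

For $c\in\{0,1\}$, the set $\{L_c(0),K_c(1),\dots,K_c(n)\}$ meets every post-set and the initial configuration, so it is a marked trap. Every configuration in the trap invariant thus has a component with a token and a component without one. Somewhere along the ring, a component of the first kind is followed by one of the second kind, and their interaction is enabled. Hence $Safe$ is unsatisfiable when $Bad$ describes deadlocks. ■

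## 5 Comparison with the Original Encoding

The proof of Theorem 1 is complete, and nothing below is needed for it. The following table relates the two arguments.

| Task | In [3] | Here |
|---|---|---|
| Enforce single instantiation | Exponential normalization (Proposition 1) | Not needed for soundness |
| Relate variables to instances | Path automata (Lemma 3) | One induction (Lemma 2) |
| Express automata runs in WSκS | Automata-to-logic translation (Lemma 2) | Not needed |
| Describe the interactions | Flow formula (Lemma 4) | Not needed |
| Define the trap invariant | Lemma 1 | Lemma 3 |

We now show that $Copy$ also provides the by-products of the omitted steps.

### 5.1 Flows and Deadlocks

Write $Copy(\{u'\},V,\mathbf U)$ for $Copy$ with $W(u)$ replaced by $u=u'$, and define

$$
\begin{aligned}
Id_z(u,u')&\equiv\exists V.\ Copy(\{u'\},V,\mathbf U)\wedge V_z(u)\\
Flow(\mathbf X,\mathbf Y,\mathbf U)&\equiv\exists u.\bigvee_{i,\ \pi\in\mathsf{Inter}(\mathsf r_i)}\Big[U_i(u)\wedge\forall u'.\bigwedge_{S\in\mathcal S}\Big(X_S(u')\leftrightarrow\bigvee_{z:\,S(z)\in{}^\bullet\pi}Id_z(u,u')\Big)\wedge\Big(Y_S(u')\leftrightarrow\bigvee_{z:\,S(z)\in\pi^\bullet}Id_z(u,u')\Big)\Big]\\
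DeadLock(\mathbf X,\mathbf U)&\equiv\exists\mathbf V.\ Copies(\mathbf X,\mathbf V,\mathbf U)\wedge\forall u.\bigwedge_{i,\ \pi\in\mathsf{Inter}(\mathsf r_i)}\Big(U_i(u)\to\bigvee_{S(z)\in{}^\bullet\pi}\neg V^S_z(u)\Big)
\end{aligned}
$$

**Proposition 1.** *Let $\mathcal T$ be well-instantiated. Then $Flow(\theta,\theta',\mathcal T)$ holds if and only if $\theta$ and $\theta'$ are the pre-set and post-set of an interaction of $\mathcal C(\mathcal T)$. Moreover, $DeadLock(\sigma,\mathcal T)$ holds if and only if $\sigma$ contains the pre-set of no interaction.*

*Proof.* By Lemma 2, for a slot $(w,z)$, the formula $Id_z(w,v)$ holds exactly when $\mathrm{id}(w,z)=v$. The disjunct of $Flow$ for $\pi$ at $u=w$ therefore describes the pre-set and post-set of $\pi^w$. The second claim follows from (3), applied to $\sigma$. ∎

These are the specifications of the flow and deadlock formulae in [3, §4.3].

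### 5.2 Dispensing with Normalization

Trees that are not well-instantiated do not affect Theorem 1, but they may give $Safe$ irrelevant models. The normalization in [3] removes such trees by transforming the rules. They can instead be excluded by a formula, in which $Copy(\emptyset,V,\mathbf U)$ stands for $Copy$ with $W(u)$ replaced by false:

$$
Once(\mathbf U)\equiv\big(\forall W\,\exists V.\ Copy(W,V,\mathbf U)\big)\wedge\Big(\forall V.\ Copy(\emptyset,V,\mathbf U)\to\forall u.\bigwedge_{i,\ z\in\mathrm{var}(\mathsf r_i)}\neg\big(U_i(u)\wedge V_z(u)\big)\Big)
$$

**Proposition 2.** *A rewriting tree satisfies $Once$ if and only if it is well-instantiated.*

*Proof.* For a well-instantiated tree, both conjuncts follow from Lemma 2. For the converse, note that the equivalence of $Copy$ with (a) and (b), in the proof of that lemma, holds for every rewriting tree.

If $o(v,z_v)=o(v',z_{v'})$ for two instance nodes $v\neq v'$, then no $V$ satisfies (a) and (b) with $W=\{v\}$. So the first conjunct fails.

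If some binder $d$ is not of the form $o(v,z_v)$, make true exactly the bits of the slots with origin $d$. Then (a) and (b) hold with $W=\emptyset$, while the bit of $d$ is true. So the second conjunct fails. ∎

Consequently, $Once\wedge Safe$ is unsatisfiable exactly when the trap invariant excludes the errors in every well-instantiated tree.

### 5.3 The Path-Based Formula

In [3], traps are defined from a flow formula $F$ by

$$
Trap_F(\mathbf Y,\mathbf U)\equiv\forall\mathbf Y^1\,\forall\mathbf Y^2.\ F(\mathbf Y^1,\mathbf Y^2,\mathbf U)\wedge Meet(\mathbf Y,\mathbf Y^1)\to Meet(\mathbf Y,\mathbf Y^2).
$$

Let $Safe_F$ be $Safe$ with $Trap_F$ in place of $Trap$. This is the verification condition of [3], when its formulae for trees, configurations and the initial configuration are given the meaning stated in the text. (The printed formula $Init$, for instance, leaves the sets for non-initial states unconstrained.)

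**Corollary 1.** *Let $\mathcal T$ be well-instantiated, and suppose that $F({}^\bullet\pi,\pi^\bullet,\mathcal T)$ holds for every interaction $\pi$ of $\mathcal C(\mathcal T)$. If $Safe_F$ is unsatisfiable, then $\mathcal C(\mathcal T)$ is safe with respect to $\mathsf E_{\mathcal T}$.*

*Proof.* On $\mathcal T$, every set accepted by $Trap_F$ is a trap. By Lemma 3, $Safe(\mathcal T)$ therefore implies $Safe_F(\mathcal T)$. So $Safe(\mathcal T)$ is false, and we conclude by the equivalence in Theorem 1 and by Lemma 1. ∎

If $F$ meets the flow specification exactly, as in Proposition 1, then $Trap_F$ accepts exactly the traps. In that case $Safe_F$ and $Safe$ agree on all well-instantiated trees.

The formula $F$ of [3, §4.4] does not always meet this specification. A state of its path automaton records a rule, a variable and a direction. A run follows parameter passing first upwards and then downwards, and the formula describing the run allows at most one automaton state on each node. This fails when a run has to revisit a node.

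**Example 3.** Let $\mathcal B$ have initial state $S_0$ and the single transition $S_0\xrightarrow{P}S_1$. Consider

$$
\mathsf b=\nu y.\ \mathsf A(y,y),\qquad\mathsf A(x_1,x_2)\leftarrow\langle P(x_1)\rangle(\mathcal B(x_2)).
$$

The only rewriting tree has nodes $\epsilon$ and $0$, and it is well-instantiated. Its behavior has the interaction $\{P(0)\}$ and reaches $\{S_1(0)\}$.

To find this interaction, the path-based formula must place on node $0$ both an initial state for $x_1$ and a final state for $x_2$, which it forbids. It thus describes no interaction, and $Trap_F$ accepts $\{S_0(0)\}$. For $Bad\equiv\exists u.\,X_{S_1}(u)$, the formula $Safe_F$ is then unsatisfiable although the system is unsafe. ■

If no predicate atom repeats an argument, Corollary 1 does apply to the path-based formula. Here we read its automaton with transitions between any two rules, equal or not, as in the examples of [3], and we correct its misprinted indices. By induction on depth, distinct slots of one node then have distinct origins. For $v=\mathrm{id}(w,z)$, the chains of slots leading from $(w,z)$ and $(v,z_v)$ to their common origin therefore merge at the lowest common ancestor of $w$ and $v$. Going up the first chain to this ancestor and down the second is an accepting run that visits no node twice. Labeling each node with its state in this run satisfies the path formula, so $F$ holds of every interaction.

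Lemma 2 needs no such restriction, because it keeps a separate bit for every slot.

## 6 Conclusions and Future Work

We have proved the safety theorem of Bozga and Iosif, under its original hypotheses, by passing membership in a trap along the parameters of the rules. The argument rests on one induction and also covers predicate atoms with repeated arguments. The same formula $Copy$ defines flows, deadlocks and well-instantiated trees.

We have not implemented the encoding. It uses a single block of auxiliary set variables for all interactions, where the original uses a separate block for each tracked variable. Whether this helps a WSκS solver in practice remains to be tested.
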